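# Doubly Robust Inference for the Mann-Whitney-Wilcoxon Effect with an Unknown Link: Logarithmic Smoothness Is the Exact Requirement in Every Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Mann-Whitney-Wilcoxon rank sum test (MWWRST) has a causal interpretation in observational studies once confounders are adjusted for. Chen et al. (2024) proposed an estimator of the corresponding effect. Their main theorem gives asymptotic normality if either a parametric propensity score model or a parametric functional response model (FRM) for pairs of subjects is correct.

The second condition requires a known link function, although the link depends on the error distributions that rank methods aim to leave free. General nonparametric methods avoid this requirement, but need an order of smoothness that grows with the number of covariates.

We show that a pairwise model needs neither. For bounded covariates with overlap, we construct a weighted Mann-Whitney statistic that is asymptotically normal if the propensity model is correct, or if the pairwise regression has the form $G(Aw_i+Bw_j)$, where both indices have square-integrable densities. The matrices, the link $G$ and its dimension are all unknown. The link needs only logarithmic smoothness, and may be discontinuous and non-monotone. In both cases the variance equals the nonparametric efficiency bound. We also find the minimax rate for rougher links, which shows that the logarithmic condition is sharp.

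**KEYWORDS**
Balancing Weights, Cut Norm, Functional Response Models, Minimax Rate, Probabilistic Index, U-statistics

## 1. Introduction

The MWWRST compares two groups through the probability that an outcome from one lies below an outcome from the other. Without randomization, this comparison is confounded. Wu et al. (2014) [2] corrected it by inverse probability weighting (IPW), and Mao (2018) [3] and Zhang et al. (2019) [4] added outcome models to obtain doubly robust estimators.

Chen et al. (2024) [1] placed the propensity score, a pairwise outcome regression and the causal effect in one FRM. Their Theorem 1 gives consistency and asymptotic normality when one of the two working models is correct. Their main outcome model is a probabilistic index model [5], with mean $G(\gamma_0+\gamma_{11}^\top w_i+\gamma_{10}^\top w_j)$ and $G$ known. As they observe, $G$ is determined by the law of a difference of two errors. It is therefore easy to misspecify. In their own simulation design that difference has a Laplace law, while the working link is the probit.

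Several methods relax the parametric models. Ai et al. (2020) [6] use weights calibrated on a sieve, under approximation-rate conditions. Yin et al. (2024) [7] use semiparametric specifications of both working models. Escanciano and Terschuur [8] and Huang et al. [9] cross-fit U-statistics under rate conditions on the nuisance estimators. Liu et al. [10] extend inference with one correct working model to longitudinal outcomes.

The sharpest general guarantees concern causal means. With $p$ covariates, calibration gives doubly robust inference when one nuisance function has smoothness above $p/2$ [11]. Higher-order influence functions need the two smoothness orders to sum to more than $p/2$ [12], and below this level root-$n$ estimation is impossible [13]. Minimax balancing weights need no smoothness of the propensity score, but their efficiency theory rests on a Donsker class of regression functions [14].

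In this paper we show that an additive index in *two* subjects escapes these smoothness requirements. Theorem 1 enlarges the outcome model of [1] to unknown links of any dimension that satisfy

$$\iint\frac{\{G(u)-G(v)\}^2}{|u-v|^{d}}\,du\,dv<\infty\quad\text{on bounded sets},\qquad u,v\in\mathbb R^d. \tag{1}$$

This holds for Hölder functions of every positive order, however small, so the admissible links are far from forming a Donsker class. Under this outcome model the propensity score needs no smoothness. The estimator has the same influence function whichever model holds. Theorem 2 shows that (1) is the exact threshold for root-$n$ estimation on the scale of Fourier weights. To our knowledge, both results are new.

Several ingredients are borrowed. Adjusting initial weights to meet balance constraints comes from [15–17], and balance on Fourier features appears in [18]. The gain from pairs is related to root-$n$ estimation of the density of a sum [19, 20], and to the dimension-free behavior of functions with summable Fourier coefficients [21]. Separating large from small Fourier coefficients is standard in additive combinatorics [22]. Lemma 3 is a version of the sampling inequality of Rudelson and Vershynin [23]. The lower bound uses mixtures in the manner of [13, 24].

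Section 2 defines the causal effect. Section 3 introduces the two models and the estimator. Section 4 states the theorems, Section 5 applies them to several outcome models, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Causal Effect for Mann-Whitney-Wilcoxon Rank-sum Test

Let $(y_{i1},y_{i0},z_i,w_i)$, $1\le i\le n$, be i.i.d., with potential outcomes $y_{ik}$, treatment $z_i\in\{0,1\}$ and covariates $w_i$. We observe $(y_i,z_i,w_i)$, where $y_i=y_{iz_i}$. Write $\pi_i=\pi(w_i)=E(z_i\mid w_i)$. The dimension $p$ is arbitrary but fixed. We assume:

**(C1)** $w_i\in[0,1]^p$, $\ y_{ik}\perp z_i\mid w_i$ for $k=0,1$, and $\Lambda_0=\operatorname{ess\,sup}\max\{1/\pi_i,\,1/(1-\pi_i)\}<\infty$.

The constant $\Lambda_0$ need not be known. With $h(y,y')=I(y<y')+\frac12I(y=y')$, the causal effect and the pairwise regression are

$$\delta=E\,h(y_{i1},y_{j0}),\qquad g(w_i,w_j)=E\{h(y_{i1},y_{j0})\mid w_i,w_j\},\qquad i\ne j .$$

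The null hypothesis of the MWWRST is $\delta=\frac12$. Our upper bounds use only that $h$ is measurable with values in $[0,1]$, so they also apply to vector outcomes.

Put $a_i=z_i/\pi_i$ and $b_i=(1-z_i)/(1-\pi_i)$, and let

$$S_1(y)=E\,h(y,y_{j0}),\quad S_0(y)=E\,h(y_{i1},y),\quad m_1(w)=E\,g(w,w_j),\quad m_0(w)=E\,g(w_i,w).$$

The efficient influence function of $\delta$ in the nonparametric model [3] is

$$\varphi_i=a_i\{S_1(y_i)-m_1(w_i)\}+b_i\{S_0(y_i)-m_0(w_i)\}+m_1(w_i)+m_0(w_i)-2\delta. \tag{2}$$

We write $\sigma^2=E\varphi_i^2$.

## 3. Doubly Robust Estimator for Mann-Whitney-Wilcoxon Rank-sum Test

### 3.1. Inverse Probability Weighting

Let $\pi(w;\eta)$ be a working propensity model, such as the logistic model, with $\eta$ ranging over a Euclidean space. We call it correct if:

**(P)** $\pi(w_i)=\pi(w_i;\eta_0)$ almost surely for some $\eta_0$.

The fitted value $\hat\eta$ needs only the usual properties of maximum likelihood:

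**(C2)** The map $(w,\eta)\mapsto\pi(w;\eta)\in(0,1)$ is continuously differentiable. The estimator $\hat\eta$ depends only on the $(z_i,w_i)$ and is $O_p(1)$. Under (P), $\hat\eta-\eta_0=O_p(n^{-1/2})$.

Let $\hat a_i=z_i/\pi(w_i;\hat\eta)$ and $\hat b_i=(1-z_i)/\{1-\pi(w_i;\hat\eta)\}$. We first post-stratify these weights. Set

$$T=n^{1/(32p)},\qquad J=\lfloor T^4\rfloor,$$

and divide $[0,1]^p$ into $N=J^p\le n^{1/8}$ cubes of side $1/J$. A cell $Q$ containing $n_Q$ subjects is *large* if $n_Q\ge n^{1/4}$.

For $c\in[0,\infty)^n$, define $c^\sharp_i=\rho_Qc_i$ for subjects $i$ in $Q$. Here $\rho_Q=n_Q/\sum_{i\in Q}c_i$ if $Q$ is large and the denominator is positive, and $\rho_Q=1$ otherwise. The initial weights are $\hat a^\sharp$ and $\hat b^\sharp$.

### 3.2. Outcome Regression with an Unknown Link

We replace the parametric FRM by the following condition.

**(O)** For almost every pair $(w_i,w_j)$,

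$$g(w_i,w_j)=s_0(w_i,w_j)+\sum_{r=1}^{\bar r}s_r(w_i,w_j)\,G_r(A_rw_i+B_rw_j), \tag{3}$$

where $0\le\bar r<\infty$ and:

- each $s_r$ is infinitely differentiable on $\mathbb R^{2p}$;
- $A_r$ and $B_r$ are $d_r\times p$ matrices, and $A_rw_i$ and $B_rw_i$ each have a square-integrable density;
- $G_r$ is bounded and measurable, and satisfies (1) with $d=d_r$.

None of these objects has to be specified or estimated. The term $s_0$ alone covers the logit and probit FRMs of [1], with continuous or discrete covariates. The case of most interest is a single term $G(Aw_i+Bw_j)$.

For weights $\alpha,\beta\in\mathbb R^n$ and a function $e$, define the imbalance

$$\Delta_\alpha(e)=\frac1n\sum_i(\alpha_i-1)e(w_i).$$

Let $e_\zeta(w)=\exp(\mathrm i\zeta^\top w)$, $\ \Delta_\alpha(\zeta)=\Delta_\alpha(e_\zeta)$ and $\hat\chi(\zeta)=n^{-1}\sum_ie_\zeta(w_i)$. Each Fourier component of $G(Aw_i+Bw_j)$ factors over the two subjects, and

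$$\frac1{n^2}\sum_{i,j}(\alpha_i\beta_j-1)e_\zeta(w_i)e_{\zeta'}(w_j)
=\Delta_\alpha(\zeta)\hat\chi(\zeta')+\hat\chi(\zeta)\Delta_\beta(\zeta')+\Delta_\alpha(\zeta)\Delta_\beta(\zeta'). \tag{4}$$

Every imbalance in (4) is multiplied by a characteristic function or by a second imbalance. These extra factors will take the place of smoothness of $G$.

### 3.3. Doubly Robust Estimator

For $\Lambda\ge1$, let $\mathcal C_1(\Lambda)$ be the set of $\alpha\in\mathbb R^n$ such that $0\le\alpha_i\le\Lambda z_i$ for all $i$ and, for all $\zeta\in\mathbb R^p$,

$$|\Delta_\alpha(\zeta)|\le
\begin{cases}
n^{-1/2}\,T^{-1}, & |\zeta|\le T,\\[2pt]
2\Lambda\sqrt{p\log(n+|\zeta|)/n}, & |\zeta|>T.
\end{cases} \tag{5}$$

Define $\mathcal C_0(\Lambda)$ in the same way with $1-z_i$ in place of $z_i$. These sets are compact, convex and increasing in $\Lambda$.

Let $\hat\Lambda$ be one plus the smallest integer $\Lambda\ge1$ for which both sets are nonempty. Let $\hat\alpha$ be the Euclidean projection of $\hat a^\sharp$ on $\mathcal C_1(\hat\Lambda)$, and $\hat\beta$ that of $\hat b^\sharp$ on $\mathcal C_0(\hat\Lambda)$. The estimator is

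$$\hat\delta=\frac{\sum_{i,j}\hat\alpha_i\hat\beta_j\,h(y_i,y_j)}{\sum_{i,j}\hat\alpha_i\hat\beta_j}. \tag{6}$$

If no such integer exists, set $\hat\Lambda=\infty$ and $\hat\delta=\frac12$. The weights do not use the outcomes. Thus $\hat\delta$ lies in $[0,1]$ and depends on the outcomes only through their ranks.

## 4. Inference for Functional Response Models

To estimate $\sigma^2$, put

$$V_{1i}=\frac{\hat\alpha_i}{n}\sum_j\hat\beta_jh(y_i,y_j),\qquad V_{0i}=\frac{\hat\beta_i}{n}\sum_j\hat\alpha_jh(y_j,y_i).$$

Let $\hat m_{ki}$ be the average of $V_{kj}$ over all subjects $j$ in the cell of subject $i$. Define

$$\hat\sigma^2=\frac1n\sum_i\Big\{V_{1i}+V_{0i}-(\hat\alpha_i-1)\hat m_{1i}-(\hat\beta_i-1)\hat m_{0i}-2\hat\delta\Big\}^2,$$

with $\hat\sigma=1$ if $\hat\Lambda=\infty$.

**Theorem 1.** *Assume (C1) and (C2).*

1. *The estimators $\hat\delta$ and $\hat\sigma^2$ are consistent for $\delta$ and $\sigma^2$, even if (P) and (O) both fail.*
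2. *If (P) or (O) holds, then*
$$\sqrt n\,(\hat\delta-\delta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1)\ \to_d\ N(0,\sigma^2).$$

Hence, if $\sigma>0$, Wald tests and intervals based on $\hat\sigma/\sqrt n$ are asymptotically valid under either model.

To show that (1) is sharp, we pass to Fourier coefficients. Since the covariates are bounded, we may rescale $A$ and $B$ and take $G$ to be $2\pi$-periodic in each coordinate (Appendix, part 2). Let $\hat G(\xi)$, $\xi\in\mathbb Z^d$, be its Fourier coefficients, and put $L(\xi)=\log(\mathrm e+|\xi|)$. Condition (1) then reads

$$\sum_{\xi}L(\xi)\,|\hat G(\xi)|^2<\infty. \tag{7}$$

Call $(A,B,G)$ *$K$-regular* if:

- $G$ is periodic as above, $|G|\le K$, and $\|A\|,\|B\|\le K$;
- $Aw_i$ and $Bw_i$, taken modulo $2\pi$, have densities $f_A,f_B$ with respect to the uniform law on the torus, and $\|f_A\|_2^2,\|f_B\|_2^2\le K$.

Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\ell(1)=1$ and $\ell(t)/t$ nonincreasing. Let $\mathcal P_\ell$ consist of the laws that satisfy (C1) with $\Lambda_0\le K$ and have $g(w_i,w_j)=G(Aw_i+Bw_j)$ for a $K$-regular triple with

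$$\sum_\xi\ell\{L(\xi)\}\,|\hat G(\xi)|^2\le K.$$

**Theorem 2.** *Fix $1\le d\le p$ and $K\ge K_0$, where $K_0$ is an absolute constant.*

1. *There is $C=C(p,K)$ such that, for every $\ell$ and $n\ge2$,*
$$\frac{1}{C\sqrt{\ell(n)}}\ \le\ \inf_{\tilde\delta}\sup_{\mathcal P_\ell}E|\tilde\delta-\delta|\ \le\ \sup_{\mathcal P_\ell}E|\hat\delta-\delta|\ \le\ \frac{C}{\sqrt{\ell(n)}},$$
*where the infimum is over all estimators.*
2. *If $\ell(t)=o(t)$, then for every sequence of estimators $\tilde\delta_n$ there is one fixed law in $\mathcal P_\ell$ under which $\sqrt n(\tilde\delta_n-\delta)$ is not bounded in probability.*

For example, if the weight $L$ in (7) is replaced by $L^s$ with $0<s\le1$, the minimax rate is $n^{-s/2}$ in every dimension. The estimator (6) attains this rate without knowing $s$.

**Remark (computation).** Since $|\Delta_\alpha(\zeta)|\le\Lambda$, the constraints with $\log|\zeta|>n$ are redundant. Imposing (5) only on the grid $n^{-1}\mathbb Z^p$ changes each imbalance bound by $O(1/n)$, which does not affect the proofs. The weights then solve a finite convex program, though one of exponential size. If the links are Hölder of order $s\le1$, or locally of bounded variation ($s=1$), the proof of Theorem 1 uses no frequency beyond $n^{1/s}$ (Appendix, part 2). Polynomially many constraints then suffice.

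## 5. Application

We describe three families of models that satisfy (O).

### 5.1. Transformation Models

Suppose $y_{ik}=\phi(\gamma_k^\top w_i+\epsilon_{ik})$, where $\phi$ is strictly increasing and the errors are independent of $w_i$. Then $g(w_i,w_j)=G(\gamma_0^\top w_j-\gamma_1^\top w_i)$, with

$$G(u)=\Pr(\epsilon_{i1}-\epsilon_{j0}<u)+\tfrac12\Pr(\epsilon_{i1}-\epsilon_{j0}=u).$$

Monotonicity gives $\int\{G(u+t)-G(u)\}^2du\le|t|$, which implies (1). If both indices have square-integrable densities, Theorem 1 holds for all error laws. They may be discrete, heavy-tailed or different in the two arms.

### 5.2. Nonparametric Models for Covariate Differences

Probabilistic index models often use the predictor $w_j-w_i$ [5], and between-subject regressions often use distances. Both are cases of $g(w_i,w_j)=G(w_i-w_j)$. If $w_i$ has a square-integrable density, $G$ may be any bounded function of $p$ variables that satisfies (1). With additional categorical covariates, the factors $s_r$ in (3) allow a separate link for each pair of categories.

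### 5.3. Prioritized Outcomes

Let $y_{ik}=\Gamma_kw_i+\epsilon_{ik}\in\mathbb R^d$, with errors independent of $w_i$. Let $h(y,y')=I(y'-y\in\mathcal W)$, where $\mathcal W$ is a finite union of polyhedra. This covers prioritized comparisons with clinical margins [25]. The link is $G(u)=\Pr(u+\epsilon_{j0}-\epsilon_{i1}\in\mathcal W)$.

A shift by $t$ changes the indicator of $\mathcal W$ only within distance $|t|$ of finitely many hyperplanes. Thus $\int\{G(u+t)-G(u)\}^2du=O(|t|)$ on bounded sets, and (1) holds for all error laws. Theorem 1 applies if $w_i$ has a bounded density and both $\Gamma_k$ have rank $d$.

## 6. Discussion

For a pairwise outcome model with an additive index, the link can be left almost unrestricted without losing root-$n$ doubly robust inference. Both subjects are needed for this. If $A$ is the identity and $B=0$, the problem contains estimation of a mean with data missing at random. There, Hölder smoothness below $p/2$ does not permit the root-$n$ rate under an unrestricted propensity score [13].

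The results have limits. We assume bounded covariates, overlap and fixed $p$, whereas [1] uses moment conditions. The risk bound in Theorem 2 is uniform, but the normal limit, like that of [1], is for a fixed law. The variance $\sigma^2$ is the nonparametric bound, and an estimator that exploits a known parametric outcome model can have a smaller one. Finally, $T$ and $J$ were chosen for convenience in the proofs. We have not studied finite-sample tuning.

## Appendix A

For $v\in\mathbb C^n$, let $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$. We identify a function of $w$ with its vector of sample values. Let $\Pi$ be the orthogonal projection that replaces each entry by its cell average. Constants $C$ depend only on $p$ and on upper bounds for $\Lambda_0$, $\Lambda$ and $K$.

For every bounded measurable function $m$,

$$\|m-\Pi m\|_n=o_p(1). \tag{8}$$

Indeed, for continuous $m'$ we have $\|m-\Pi m\|_n\le\|m-m'\|_n+\|m'-\Pi m'\|_n$. The last term tends to zero by uniform continuity. The other converges to $\{E(m-m')^2(w_i)\}^{1/2}$, which can be made arbitrarily small.

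### 1. Properties of the weights

We state results for the treated arm. The control arm is symmetric.

**Lemma 1.** *For $n$ large, depending only on $p$ and a bound for $\Lambda_0$, the following holds on an event of probability at least $1-C/n$. Let $c\ge0$ be any vector that vanishes on the controls and satisfies*

$$\kappa:=\max_i|c_i-a_i|\le n^{-1/2}(\log n)^{1/4}.$$

*Then $c^\sharp\in\mathcal C_1(\Lambda_0+1)$, and on every large cell*

$$|\rho_Q-1|\le C\sqrt{\log n/n_Q}. \tag{9}$$

*Proof.* Condition on the covariates. The variables $x_i=a_i-1$ are independent and centered, and each lies in an interval of length $\Lambda_0$. Hoeffding's inequality, applied to real and imaginary parts, gives for fixed $v\in\mathbb C^n$

$$\Pr\Big\{\Big|\sum_ix_iv_i\Big|>\Lambda_0\Big(t\sum_i|v_i|^2\Big)^{1/2}\Big\}\le4\mathrm e^{-2t}. \tag{10}$$

For a function $e$, let $\tilde e$ equal $e-\Pi e$ on large cells and zero elsewhere. Apply (10) in two ways:

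- to each cell indicator, with $t=\log n$;
- for each $\zeta\in n^{-1}\mathbb Z^p$, to $\tilde e_\zeta$ and to its restriction to each cell, with $t=t_\zeta=2p\log(n+|\zeta|)$.

The sum of $(n+|\zeta|)^{-4p}$ over the grid is at most $Cn^{-2p}$. Hence all these bounds hold together with probability at least $1-C/n$. We work on this event.

On a large cell,

$$\Big|n_Q^{-1}\sum_{i\in Q}c_i-1\Big|\le(\Lambda_0+1)\sqrt{\log n/n_Q},$$

which tends to zero uniformly. This gives (9) and $c_i^\sharp\le\Lambda_0+1$.

On a large cell, $c_i^\sharp-1$ and $\tilde e_i$ both sum to zero. Therefore, for any $e$,

$$\begin{aligned}
\Delta_{c^\sharp}(e)={}&\frac1n\sum_ix_i\tilde e_i+\frac1n\sum_{Q\text{ large}}(\rho_Q-1)\sum_{i\in Q}x_i\tilde e_i\\
&+\frac1n\sum_{Q\text{ large}}\rho_Q\sum_{i\in Q}(c_i-a_i)\tilde e_i+\frac1n\sum_{Q\text{ not large}}\ \sum_{i\in Q}(c_i-1)e(w_i).
\end{aligned} \tag{11}$$

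The last sum involves at most $Nn^{1/4}\le n^{3/8}$ subjects. At grid points we obtain

$$|\Delta_{c^\sharp}(\zeta)|\le\Big(\Lambda_0\sqrt{t_\zeta/n}+2\kappa\Big)\|\tilde e_\zeta\|_n+\frac{CN\sqrt{t_\zeta\log n}}{n}+Cn^{-5/8}.$$

Also $\|\tilde e_\zeta\|_n\le\min(1,\sqrt p\,|\zeta|/J)$. Moving to the nearest grid point changes $\Delta_{c^\sharp}(\zeta)$ by at most $C/n$.

It follows that $|\Delta_{c^\sharp}(\zeta)|\le\{\Lambda_0+o(1)\}\sqrt{t_\zeta/n}$ uniformly over $\mathbb R^p$. This gives the second line of (5). For $|\zeta|\le T$ the bound is

$$C\,T^{-3}\sqrt{\log n/n}+Cn^{-5/8}=o(n^{-1/2}T^{-1}),$$

which gives the first line. ∎

**Lemma 2.** *Under (C1), $\Pr(\hat\Lambda>\Lambda_0+3)\le C/n$. If (C2) also holds, then $\|\hat\alpha-a\|_n=o_p(1)$. If (P) holds as well, then $\hat\alpha=\hat a^\sharp$ with probability tending to one.*

*Proof.* The first claim follows from Lemma 1 with $c=a$, together with its version for controls.

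We next show that $\hat\Lambda\ge\Lambda_0+1$ with probability tending to one. Let $\Lambda<\Lambda_0$ be a positive integer. After exchanging the arms if necessary, $\Pr(\Lambda\pi_i<1)>0$. Approximate $I\{\Lambda\pi(w)<1\}$ in $L^1$ by a nonnegative continuous function, and then apply the Stone-Weierstrass theorem. This gives a trigonometric polynomial $e\ge0$ on the cube with $E\{(1-\Lambda\pi_i)e(w_i)\}>0$. Any $\alpha\in\mathcal C_1(\Lambda)$ would satisfy

$$\frac1n\sum_i(1-\Lambda z_i)e(w_i)\le-\Delta_\alpha(e)=o(1).$$

By the law of large numbers, $\mathcal C_1(\Lambda)$ is empty with probability tending to one. There are finitely many such $\Lambda$, so the lower bound on $\hat\Lambda$ follows.

Lemma 1 now shows that $a^\sharp\in\mathcal C_1(\hat\Lambda)$ with probability tending to one. Under (P) the same holds for $\hat a^\sharp$, because $\max_i|\hat a_i-a_i|=O_p(n^{-1/2})$. This proves the last claim.

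Projection on a convex set is a contraction, so with probability tending to one $\|\hat\alpha-a^\sharp\|_n\le\|\hat a^\sharp-a^\sharp\|_n$. By (9), $\|a^\sharp-a\|_n=o_p(1)$. It remains to show that $\|\hat a^\sharp-a\|_n=o_p(1)$.

By (C2), $\pi(\cdot;\hat\eta)$ is constant on each cell up to a factor $1+o_p(1)$, uniformly over cells. By Hoeffding's inequality, $(\Pi z)_i=\{\Pi\pi(\cdot)\}_i+o_p(1)$ uniformly over large cells. Hence, uniformly over those cells,

$$\hat a_i^\sharp=z_i/\{\Pi\pi(\cdot)\}_i+o_p(1).$$

The other cells hold a vanishing fraction of the sample, and $\max_i\hat a_i=O_p(1)$. Applying (8) to $\pi(\cdot)$ finishes the proof. ∎

### 2. Bias under an unknown link

For a function $F$ of a pair of covariate vectors, define

$$\mathcal B(F;\alpha,\beta)=\frac1{n^2}\sum_{i\ne j}(\alpha_i\beta_j-1)F(w_i,w_j).$$

Let $\mathcal B_\Lambda(F)$ be the supremum of its modulus over $\mathcal C_1(\Lambda)\times\mathcal C_0(\Lambda)$, taken to be zero if that set is empty.

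For real $F$, put $\|F\|_2^2=E\,F(w_1,w_2)^2$ and define the cut norm

$$\|F\|_\square=\sup_{|u|,|v|\le1}\big|E\,u(w_1)v(w_2)F(w_1,w_2)\big|.$$

**Lemma 3.** *For bounded measurable real $F$,*

$$E\sup_{u,v\in[-1,1]^n}\Big|\frac1{n^2}\sum_{i\ne j}u_iv_jF(w_i,w_j)\Big|\le4\|F\|_\square+\frac{16\|F\|_2}{\sqrt n}.$$

*Proof.* Symmetrization and the contraction principle [26, Chapter 11] give the following. For a uniformly bounded countable class $\mathcal F$, i.i.d. variables $X_1,\dots,X_m$ and independent random signs $\varepsilon_i$,

$$E\sup_{f\in\mathcal F}\sum_i|f(X_i)|\le m\sup_{f\in\mathcal F}E|f(X_1)|+2E\sup_{f\in\mathcal F}\sum_i\varepsilon_if(X_i). \tag{12}$$

All suprema below can be taken over countable dense subclasses.

If $\mathcal S$ is a uniformly random subset of $\{1,\dots,n\}$, then $\sum_{i\ne j}=4E_{\mathcal S}\sum_{i\in\mathcal S,\,j\notin\mathcal S}$. It therefore suffices to bound, for fixed $\mathcal S$,

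$$Y=E\sup_v\sum_{i\in\mathcal S}|F_v(w_i)|,\qquad F_v(w)=\sum_{j\notin\mathcal S}v_jF(w,w_j).$$

Let $w$ be an independent copy of $w_1$. Applying (12) conditionally on $(w_j)_{j\notin\mathcal S}$ gives

$$Y\le n\,E\sup_vE_w|F_v(w)|+2\sum_{j\notin\mathcal S}E\Big|\sum_{i\in\mathcal S}\varepsilon_iF(w_i,w_j)\Big|.$$

The last term is at most $2n^{3/2}\|F\|_2$.

For a function $u$ with $|u|\le1$, let $F^u(w')=E_w\{u(w)F(w,w')\}$. Then $\sup_vE_w|F_v(w)|=\sup_u\sum_{j\notin\mathcal S}|F^u(w_j)|$. By (12), its expectation is at most

$$n\|F\|_\square+2E\Big|\sum_{j\notin\mathcal S}\varepsilon_jF(w,w_j)\Big|\le n\|F\|_\square+2\sqrt n\,\|F\|_2.$$

Thus $Y\le n^2\|F\|_\square+4n^{3/2}\|F\|_2$. ∎

The next lemma is the main step. Put

$$M=T^{1/(2p)},\qquad L_n(\xi)=\min\{L(\xi),n\},\qquad t_n^2=\sum_{|\xi|>M}L_n(\xi)|\hat G(\xi)|^2.$$

**Lemma 4.** *Let $(A,B,G)$ be $K$-regular, let $|\nu|,|\nu'|\le T/2$, and let $F(w,w')=e_\nu(w)e_{\nu'}(w')G(Aw+Bw')$. For $n$ large, depending only on $p$ and $K$,*

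$$E\,\mathcal B_\Lambda(F)\le C\tau,\qquad\text{where }\ \tau=\frac{t_n+T^{-1/2}}{\sqrt n}.$$

*The same bound holds, with $t_n=0$, for $F(w,w')=e_\nu(w)e_{\nu'}(w')$.*

*Proof.* Since $Aw_i$ has a density, $d\le p$. Write $\zeta=A^\top\xi+\nu$ and $\zeta'=B^\top\xi+\nu'$. Feasible weights satisfy $\alpha_i\beta_i=0$, so the diagonal terms in (4) contribute at most $1/n$. The contribution of the frequency $\xi$ to $\mathcal B(F;\alpha,\beta)$ is thus at most

$$|\hat G(\xi)|\Big\{|\Delta_\alpha(\zeta)||\hat\chi(\zeta')|+|\hat\chi(\zeta)||\Delta_\beta(\zeta')|+|\Delta_\alpha(\zeta)||\Delta_\beta(\zeta')|+\frac1n\Big\}. \tag{13}$$

Let $u$ be a complex function with $|u|\le1$. Weight the law of $w_1$ by $u$ and map it to the torus by $A$. The resulting measure has a density bounded in modulus by $f_A$. By Parseval's identity,

$$\sum_\xi\big|E\,u(w_1)\exp(\mathrm i\xi^\top Aw_1)\big|^2\le K. \tag{14}$$

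The same holds for $B$. We now split $G$ into three parts.

*Low frequencies: $|\xi|\le M$.* There are at most $(3M)^d\le3^pT^{1/2}$ of these. By the Cauchy-Schwarz inequality, their coefficients have absolute sum at most $CT^{1/4}$. For large $n$, both $|\zeta|$ and $|\zeta'|$ are at most $KM+T/2\le T$. By (5) and (13), these frequencies contribute at most $Cn^{-1/2}T^{-3/4}\le C\tau$. The same estimate for the single frequency $\xi=0$ proves the last assertion of the lemma.

*High frequencies with large coefficients.* Let

$$\mathcal H=\{\xi:|\xi|>M,\ |\hat G(\xi)|>\tau\}.$$

This is a finite, symmetric and nonrandom set. For $|\xi|>M$ we have $L(\xi)\ge(\log n)/(64p^2)$, and hence $\log(n+|\zeta|)\le CL(\xi)$. The same holds for $\zeta'$. Together with (5) and the trivial bound $|\Delta|\le\Lambda$, this gives

$$|\Delta_\alpha(\zeta)|+|\Delta_\beta(\zeta')|\le C\sqrt{L_n(\xi)/n}$$

for all feasible weights. Let $\chi=E\hat\chi$, so that $E|\hat\chi|\le|\chi|+n^{-1/2}$. By (13), the expected supremum of the contribution of $\mathcal H$ is at most

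$$\frac C{\sqrt n}\sum_{\mathcal H}|\hat G(\xi)|\sqrt{L_n(\xi)}\,\{|\chi(\zeta)|+|\chi(\zeta')|\}+\frac Cn\sum_{\mathcal H}|\hat G(\xi)|L_n(\xi).$$

By Cauchy-Schwarz and (14), the first sum is at most $2\sqrt K\,t_n$. Since $|\hat G|\le|\hat G|^2/\tau$ on $\mathcal H$, the second sum is at most $t_n^2/\tau\le n\tau$. The total is at most $C\tau$.

*The remainder.* Let $R$ be $G$ minus the two trigonometric polynomials just treated. It is real and bounded. Its Fourier coefficients have modulus at most $\tau$, and its $L^2$ norm on the torus is at most $t_n$. Put $F_R(w,w')=R(Aw+Bw')$. For $|u|,|v|\le1$, Parseval's identity gives

$$E\,u(w_1)v(w_2)F_R(w_1,w_2)=\sum_\xi\hat R(\xi)\;E\{u(w_1)\mathrm e^{\mathrm i\xi^\top Aw_1}\}\;E\{v(w_2)\mathrm e^{\mathrm i\xi^\top Bw_2}\}.$$

So $\|F_R\|_\square\le K\tau$ by (14). The density of $Aw_1+Bw_2$ on the torus is at most $\|f_A\|_2\|f_B\|_2\le K$, so $\|F_R\|_2\le\sqrt K\,t_n$.

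Finally, split $e_\nu$ and $e_{\nu'}$ into real and imaginary parts. The contribution of $R$ is then at most $4(\Lambda^2+1)$ times the supremum in Lemma 3 for $F_R$. Its expectation is at most $C\tau$. ∎

If $|\hat G(\xi)|=O(|\xi|^{-s})$ with $s\le1$, every $\xi\in\mathcal H$ has $|\xi|=O\{(nT)^{1/(2s)}\}=o(n^{1/s})$. This justifies the remark in Section 4.

**Reduction to periodic links.** Let $(A,B,G)$ be as in (O). Rescale it so that $|Aw+Bw'|\le1$ for $w,w'$ in the cube. Multiply $G$ by a smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Then extend it periodically.

These steps leave $G(Aw+Bw')$ unchanged and preserve (1). The densities of $Aw_i$ and $Bw_i$ have bounded support, so they remain square-integrable modulo $2\pi$. The new triple is therefore $K$-regular for some $K$. By Parseval's identity,

$$\int_{|t|\le1}\frac{\|G(\cdot+t)-G\|_2^2}{|t|^d}\,dt=2\sum_\xi|\hat G(\xi)|^2\int_{|t|\le1}\frac{1-\cos\xi^\top t}{|t|^d}\,dt .$$

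For $\xi\ne0$, the last integral lies between two positive constant multiples of $L(\xi)$. This follows in polar coordinates, because $\int_0^x(1-\cos r)\,dr/r\asymp\log(\mathrm e+x)$ for $x\ge\frac12$. Thus (1) and (7) are equivalent for bounded periodic $G$. In particular, (1) implies $t_n\to0$.

### 3. Proof of Theorem 1

Let $\mathcal D$ be the $\sigma$-field generated by all the $(z_i,w_i)$. The weights are $\mathcal D$-measurable. We work on the $\mathcal D$-measurable event $\{\hat\Lambda\le\Lambda_0+3\}$, whose probability tends to one. Put

$$U=\frac1{n^2}\sum_{i\ne j}\hat\alpha_i\hat\beta_jh(y_i,y_j).$$

By (5) at $\zeta=0$, we have $|\hat\delta-U|\le3n^{-1/2}T^{-1}$.

#### 3.1. Consistency

Replacing $(\hat\alpha,\hat\beta)$ by $(a,b)$ in the vector $V_1$ changes it by $o_p(1)$ in $\|\cdot\|_n$, by Lemma 2. Given subject $i$, the variables $b_jh(y_i,y_j)$, $j\ne i$, are bounded and i.i.d. with mean $S_1(y_i)$. Hence

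$$\|V_1-aS_1(y)\|_n=o_p(1). \tag{15}$$

Averaging over $i$ gives $U\to_pE\{a_iS_1(y_i)\}=\delta$.

We have $E\{a_iS_1(y_i)\mid w_i\}=m_1(w_i)$, and $\Pi$ has rank at most $N$. Therefore $E\|\Pi\{aS_1(y)-m_1\}\|_n^2\le CN/n$. With (8) and (15), this gives $\|\hat m_1-m_1\|_n=o_p(1)$.

The same argument applies to the controls. All terms in $\hat\sigma^2$ are bounded, so $\hat\sigma^2=\|\varphi\|_n^2+o_p(1)\to_p\sigma^2$.

#### 3.2. Asymptotic Normality

Write $g_{ij}=g(w_i,w_j)$ and decompose

$$U-\delta=\Big(\frac1{n^2}\sum_{i\ne j}g_{ij}-\delta\Big)+\frac1{n^2}\sum_{i\ne j}\hat\alpha_i\hat\beta_j\{h(y_i,y_j)-g_{ij}\}+\mathcal B(g;\hat\alpha,\hat\beta). \tag{16}$$

*The first term.* By the Hoeffding decomposition of a bounded U-statistic, it equals

$$\frac1n\sum_i\{m_1(w_i)+m_0(w_i)-2\delta\}+O_p(1/n).$$

*The second term.* Let

$$H_1(y,w)=E\{h(y,y_{j0})\mid w_j=w\},\qquad H_0(w,y)=E\{h(y_{i1},y)\mid w_i=w\}.$$

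For a treated subject $i$ and a control $j$, write

$$h(y_i,y_j)-g_{ij}=\{H_1(y_i,w_j)-g_{ij}\}+\{H_0(w_i,y_j)-g_{ij}\}+h^\circ_{ij}. \tag{17}$$

Given $\mathcal D$, the $h^\circ_{ij}$ are bounded, centered and uncorrelated. Their contribution has conditional second moment at most $C/n^2$.

The first bracket in (17) contributes

$$\frac1n\sum_i\{W_i-E(W_i\mid\mathcal D)\},\qquad W_i=\frac{\hat\alpha_i}n\sum_j\hat\beta_jH_1(y_i,w_j).$$

Since $E\{b_jH_1(y,w_j)\}=S_1(y)$, the argument for (15) gives $\|W-aS_1(y)\|_n=o_p(1)$. This norm is bounded, so it also tends to zero in mean square.

Given $\mathcal D$, the differences $W_i-a_iS_1(y_i)$ are independent, and $E\{a_iS_1(y_i)\mid\mathcal D\}=a_im_1(w_i)$. By Chebyshev's inequality, the contribution of the first bracket equals

$$\frac1n\sum_ia_i\{S_1(y_i)-m_1(w_i)\}+o_p(n^{-1/2}).$$

The second bracket is symmetric. In view of (2), it remains to prove that

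$$\mathcal B(g;\hat\alpha,\hat\beta)=o_p(n^{-1/2}). \tag{18}$$

*Proof of (18) under (O).* Take $\Lambda=\Lambda_0+3$ and consider one term of (3). After a smooth cutoff outside the cube, its factor $s_r$ has an expansion

$$s_r(w,w')=\sum_{\nu,\nu'\in\mathbb Z^p}c_{\nu\nu'}\,e_\nu(w)e_{\nu'}(w'),$$

whose coefficients decay faster than every power. Since $T$ is a positive power of $n$, the terms with $\max(|\nu|,|\nu'|)>T/2$ contribute $O(1/n)$.

By Lemma 4 and the reduction above, the other terms contribute, in expectation, at most

$$Cn^{-1/2}(t_n+T^{-1/2})\sum_{\nu,\nu'}|c_{\nu\nu'}|=o(n^{-1/2}).$$

Summing over $r$ and applying Markov's inequality gives (18).

*Proof of (18) under (P).* By Lemma 2 we may take $\hat\alpha=\hat a^\sharp$ and $\hat\beta=\hat b^\sharp$, and we may work on the event of Lemma 1. Let $m_{1n}(w)=n^{-1}\sum_jg(w,w_j)$ and $m_{0n}(w)=n^{-1}\sum_ig(w_i,w)$. Then

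$$\mathcal B(g;\hat\alpha,\hat\beta)=\Delta_{\hat\alpha}(m_{1n})+\Delta_{\hat\beta}(m_{0n})+\frac1{n^2}\sum_{i,j}(\hat\alpha_i-1)(\hat\beta_j-1)g_{ij}+O(1/n). \tag{19}$$

Apply (11) with $c=\hat a$ and $e=m_{1n}$, which is fixed given the covariates. By (8),

$$\|\tilde e\|_n\le\|m_{1n}-m_1\|_n+\|m_1-\Pi m_1\|_n=o_p(1).$$

The four terms of (11) are bounded as follows.

- The first is conditionally centered, with variance at most $C\|\tilde e\|_n^2/n$.
- The second is $O_p(N\sqrt{\log n}/n)$. This follows from (9), since $|\sum_{i\in Q}x_i\tilde e_i|$ has conditional mean at most $C\sqrt{n_Q}$.
- The third is $O_p(n^{-1/2})\|\tilde e\|_n$.
- The fourth is $O(n^{-5/8})$.

Hence $\Delta_{\hat\alpha}(m_{1n})=o_p(n^{-1/2})$. The same holds for $\Delta_{\hat\beta}(m_{0n})$.

For the double sum in (19), note that (9) gives

$$\|\hat\alpha-a\|_n^2+\|\hat\beta-b\|_n^2=O_p(N\log n/n)=o_p(n^{-1/2}).$$

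Expand $\hat\alpha-1=(\hat\alpha-a)+(a-1)$ and $\hat\beta-1=(\hat\beta-b)+(b-1)$. The product of the two estimation errors contributes $o_p(n^{-1/2})$. The term in $(\hat\alpha_i-a_i)(b_j-1)$ is at most

$$\|\hat\alpha-a\|_n\,\Big\|\frac1n\sum_j(b_j-1)g(\cdot,w_j)\Big\|_n=o_p(1)\,O_p(n^{-1/2}),$$

and the other mixed term is symmetric. The term in $(a_i-1)(b_j-1)$ is a bounded degenerate U-statistic plus a diagonal of size $O(1/n)$, so it is $O_p(1/n)$.

This proves (18). The central limit theorem completes the proof. ∎

### 4. Proof of Theorem 2

#### 4.1. Upper Bound

By Lemma 2, $\hat\Lambda\le K+3$ except on an event of probability at most $C/n$. On that exceptional event, $|\hat\delta-\delta|\le1$.

When $\hat\Lambda\le K+3$, the first two terms of (16) have second moments at most $C/n$, by the Hoeffding decomposition and (17). This uses only that the weights are bounded and $\mathcal D$-measurable.

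The conditions on $\ell$ give $\min(t,n)/\ell(t)\le n/\ell(n)$ for all $t\ge1$. Hence $t_n^2\le Kn/\ell(n)$. For large $n$, Lemma 4 bounds the mean absolute value of the third term of (16) by $C\{\ell(n)^{-1/2}+n^{-1/2}\}$. Since $\ell(n)\le n$, the upper bound follows. Smaller $n$ are covered by enlarging $C$.

#### 4.2. Lower Bounds

*Construction.* Fix positive integers $n_1<n_2<\cdots$ and a large absolute integer $M_0$. For $m\ge1$, let

$$\epsilon_m=8^{-m},\qquad\tau_m=\frac{\epsilon_m}{100\sqrt{\ell(n_m)}}.$$

Draw independently a uniform sign $\omega_m$ and a uniform integer $\xi_m\in(M_0^{n_m},2M_0^{n_m}]$ for each $m$. The $\xi_m$ are distinct. Each draw of the whole sequence defines a law as follows.

Let $u$ be the first coordinate of $w$. The other coordinates are uniform and independent of everything else. Put $\theta_m=2\pi\xi_mu$. The joint density of $(z,u)$ is

$$\tfrac12\quad(z=1),\qquad\tfrac12+\sum_m\epsilon_m\cos\theta_m\quad(z=0).$$

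For $y\in[0,1]$ and $r=1,2$, define

$$\psi_{mr}(y)=\cos\{2\pi(3m+r)y\},\qquad\Psi_{mr}(y)=\psi_{mr}(y)-\cos(6\pi my).$$

Given $w$, the two potential outcomes and the treatment are independent. The treated outcome has distribution function $F_1$ and the control outcome has density $f_0$, where

$$\begin{aligned}
F_1(y\mid u)&=y+\sum_m\omega_m\tau_m\{\Psi_{m1}(y)\cos\theta_m+\Psi_{m2}(y)\sin\theta_m\},\\
f_0(y\mid u)&=1+\sum_m\epsilon_m\{\psi_{m1}(y)\cos\theta_m+\psi_{m2}(y)\sin\theta_m\}.
\end{aligned}$$

We have $\Psi_{mr}(0)=\Psi_{mr}(1)=0$ and $|\Psi_{mr}'|\le16\pi m$. Thus both conditional laws have densities in $[\frac12,\frac32]$.

Moreover, $\int\Psi_{mr}=\int y\,\psi_{mr}=0$. The integral $\int\Psi_{mr}\psi_{m'r'}$ equals $\frac12$ if $(m,r)=(m',r')$ and zero otherwise. Therefore

$$g(w,w')=\int_0^1F_1(y\mid u)f_0(y\mid u')\,dy=\frac12+\frac12\sum_m\omega_m\tau_m\epsilon_m\cos\{2\pi\xi_m(u-u')\}.$$

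Since $E\exp(\mathrm i\theta_m)=\epsilon_m/2$, it follows that

$$\delta=\frac12+\sum_m\omega_mD_m,\qquad D_m=\frac{\tau_m\epsilon_m^3}{8}=\frac{\epsilon_m^4}{800\sqrt{\ell(n_m)}}. \tag{20}$$

*Membership in $\mathcal P_\ell$.* Take $A=-B$ to be $2\pi$ times the projection on the first $d$ coordinates. The covariate density is at most $8/7$, and the propensity score lies in $[7/16,7/12]$. Since $L(\xi_m)\le Cn_m$, we have $\ell\{L(\xi_m)\}\le C\ell(n_m)$. Hence

$$\sum_\xi\ell\{L(\xi)\}|\hat G(\xi)|^2\le\frac14+C\sum_m\epsilon_m^4 .$$

These constants, and those below, are absolute. Every constructed law thus belongs to $\mathcal P_\ell$ when $K\ge K_0$.

*The sign $\omega_m$ is hidden at sample size $n=n_m$.* Fix $m$ and all $(\omega_{m'},\xi_{m'})$ with $m'\ne m$. The density of one observation $(z,u,y)$ is a trigonometric polynomial of degree at most two in $\theta_m$. Its coefficients are bounded functions of $(z,u,y)$, and its values lie in $[\frac14,1]$ for every value of $\theta_m$.

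Let $\bar q$ be its constant term. This is a probability density with $\bar q\ge\frac14$, and it does not depend on $\xi_m$. It does not depend on $\omega_m$ either, because the density of $(z,u)$ at $z=1$ is constant.

Fix $\omega_m$, and write $q_\xi$ for the density when $\xi_m=\xi$. Put

$$\Gamma(\xi,\xi')=\int\frac{(q_\xi-\bar q)(q_{\xi'}-\bar q)}{\bar q}.$$

Then $|\Gamma|\le C$. For fixed $\xi$, the number $\Gamma(\xi,\xi')$ is a sum of Fourier coefficients, at $\pm\xi'$ and $\pm2\xi'$, of four bounded functions of $u$ that do not depend on $\xi'$. Bessel's inequality gives $\sum_{\xi'}\Gamma(\xi,\xi')^2\le C$. For two independent draws $\xi,\xi'$, we thus have $E|\Gamma|\le CM_0^{-n/2}$.

The chi-square divergence of the mixture $E_\xi\,q_\xi^{\otimes n}$ from $\bar q^{\otimes n}$ is therefore

$$E(1+\Gamma)^n-1\le n(1+C)^{n-1}\,CM_0^{-n/2}\le\frac14$$

for all $n$, once $M_0$ is large enough. The mixtures for $\omega_m=1$ and $\omega_m=-1$ each lie within total variation distance $\frac14$ of $\bar q^{\otimes n}$. They thus lie within $\frac12$ of each other.

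By (20), $\delta$ is constant within each mixture, and its two values differ by $2D_m$. An estimator with error below $D_m$ identifies $\omega_m$, while any test between the two mixtures has average error probability at least $\frac14$. Averaging over the remaining parameters, every estimator satisfies

$$E_{\rm prior}\Pr\big(|\tilde\delta_{n_m}-\delta|\ge D_m\big)\ge\frac14\qquad\text{for every }m. \tag{21}$$

*Conclusion.* Taking $n_1=n$ and $m=1$ in (21) gives the lower bound in part 1.

For part 2, use $\ell(t)=o(t)$ to choose $n_m$ so large that $\sqrt{n_m}\,D_m\ge m$. By (21) and the reverse Fatou lemma,

$$E_{\rm prior}\limsup_{m\to\infty}\Pr\big(\sqrt{n_m}\,|\tilde\delta_{n_m}-\delta|\ge m\big)\ge\frac14.$$

Hence this upper limit is at least $\frac14$ for some fixed law in $\mathcal P_\ell$. Under that law, $\sqrt n(\tilde\delta_n-\delta)$ is not bounded in probability. ∎
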